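# Ordinal-bounded example memory beyond the constructive ordinals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlucci, Jain and Stephan bound the example memory of an incremental learner by a count-down from a constructive ordinal. We ask whether the constructive ordinals suffice to measure the memory that an effectively given class of languages demands. Call the least ordinal bound under which some learner, computable or not, identifies a class its memory complexity. The corresponding ordinal for mind changes is constructive for every uniformly recursive family that has one. We show that memory behaves very differently: the memory complexities of uniformly recursive families are exactly the ordinals below $\sigma^1_1$, the closure ordinal of monotone $\Sigma^1_1$ inductive definitions. In particular, some uniformly recursive family has memory complexity exactly $\omega_1^{CK}$. The upper bound comes from an inductive tell-tale condition that determines the memory complexity of every class up to one memory extension. As a by-product, having finite memory complexity is a $\Sigma^1_1$-complete property, and having an ordinal bound at all is complete for the $\Sigma^1_1$-inductive sets.

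*Keywords:* Inductive Inference, Bounded Example Memory, Indexed Families, Inductive Definitions

## 1. Introduction

A learner that cannot keep all its data has to decide what to forget before it knows what will matter. The Bounded Example Memory model of Lange and Zeugmann [12] makes this situation precise for learning in the limit from positive data. The learner has access to the current datum, its previous hypothesis and a small set of stored examples. Each additional example increases learning power [12]. The model was developed further in [7], and related restrictions have recently been studied for language generation [11].

Carlucci [5] and Carlucci, Jain and Stephan [6] carried this hierarchy into the transfinite, using the ordinal counters that Freivalds and Smith [8] had introduced for mind changes. A learner must lower its counter whenever its memory becomes larger than ever before. The main theorem of [6] says that learning power increases strictly along every path in Kleene's $\mathcal O$.

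The ordinals in [6] are constructive because a computable learner needs notations for them. The lower bounds, however, rest on counting how many sets of data a small memory can tell apart. They concern an amount of information, and no oracle can return information that has been discarded. It is therefore natural to define the *memory complexity* of a class as the least ordinal bound under which an arbitrary learner identifies it. Which ordinals arise in this way from uniformly recursive families? In particular, must they be constructive?

The case of mind changes suggests that they must. Luo and Schulte [13] characterized the optimal mind change bound of arbitrary learners by Cantor's accumulation order. For a uniformly recursive family this order is given by a monotone arithmetical induction, so by Spector's theorem [19] the bound is constructive whenever it exists.

Our main result is that the memory complexities of uniformly recursive families are exactly the ordinals below $\sigma^1_1$. This ordinal is far larger than the first non-constructive ordinal $\omega_1^{CK}$. The witnessing families are simple in other respects: each has a computable learner if memory is unrestricted.

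Informally, the reason is that forgetting now can cost memory later. To converge on an infinite language, a learner must at some point stop recording data in its hypothesis. It may postpone that point as long as it likes, but it has to choose one. If the input later leaves the language, the memory needed from then on can depend on what may have been lost in the meantime. A good learner has to make infinitely many such choices coherently, and the existence of such choices can express any $\Sigma^1_1$ condition. Each step of the count-down then corresponds to one application of a $\Sigma^1_1$ operator.

For the converse we show that one extra stored example, the largest recent datum, keeps the learner's uncertainty about the past finite. This yields an inductive version of Angluin's tell-tale condition [2] that determines memory complexity up to one extension. It also locates the associated decision problems, which lie far above the arithmetical ones that Beros [3] classified for learning without memory limits.

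Several ingredients have a history. The counting argument is that of [12], and the nesting of tasks that need more and more memory follows [6]. The game in Section 4 is a count-down version of the Hechler tree game in Miller [14]. Its analysis adapts two ideas of Solovay: the link between $\Sigma^0_2$ games and $\Sigma^1_1$ induction (see [15]), and the replacement of a witness by a function dominating it (compare [18]). The largest datum was studied as additional information for iterative learners by Jain and Kinber [10].

## 2. Preliminaries

We fix notation and recall what we need about inductive definitions.

### 2.1. Notation and terminology

For recursion theory we refer to [17]. The set of natural numbers is $\mathbf N$, and $Fin(\mathbf N)$ is the set of its finite subsets. A *language* is an r.e. subset of $\mathbf N$, and $W_j$ is the language with index $j$. We fix an injective computable function $\mathsf{pad}$ with $W_{\mathsf{pad}(j,x)}=W_j$. A class $\{L_i:i\in\mathbf N\}$ is an *indexed family* if the relation $x\in L_i$ is recursive, and *uniformly r.e.* if this relation is r.e.

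Sequences of data may contain the pause symbol $\#$. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$, and $\sigma$ is *in* $X$ if $\mathrm{content}(\sigma)\subseteq X$. A *text* for $X$ is an infinite sequence with content $X$. We write $\varepsilon$ for the empty sequence, $|\sigma|$ for length and $\cdot$ for concatenation.

The symbol $\infty$ is larger than all ordinals, and $\infty+1=\infty$. For ordinals $\beta,\beta'$ and $k,k'\in\mathbf N$ we write
$$(\beta,k)\succeq(\beta',k')\quad\text{if}\quad k\le k'\ \text{ and }\ \beta'+(k'-k)\le\beta .$$
This relation is reflexive and transitive. It says that counting down from $\beta$ to $\beta'$ pays for enlarging a memory from size $k$ to size $k'$.

### 2.2. Inductive definitions and $\sigma^1_1$

An operator $\Gamma$ on subsets of $\mathbf N$ is *monotone* if $X\subseteq Y$ implies $\Gamma(X)\subseteq\Gamma(Y)$. It is $\Sigma^1_1$ if the relation $n\in\Gamma(X)$ is $\Sigma^1_1$ without set parameters. For monotone $\Gamma$ put
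$$\Gamma^{<\beta}=\bigcup_{\gamma<\beta}\Gamma^\gamma,\qquad \Gamma^\beta=\Gamma(\Gamma^{<\beta}).$$
The *stage* $\mathrm{st}_\Gamma(n)$ is the least $\beta$ with $n\in\Gamma^\beta$, or $\infty$ if there is none. If no number has stage $\beta$, the iteration has reached a fixed point. Hence the ordinal stages form an initial segment of the ordinals.

We define $\sigma^1_1$ as the least ordinal that is not of the form $\mathrm{st}_\Gamma(n)$ for a monotone $\Sigma^1_1$ operator $\Gamma$. By results of Grilliot [9] and of Richter and Aczel [16], it is the least $\Sigma^1_1$-reflecting ordinal. In particular, it is a limit of recursively inaccessible ordinals (see [1]). Our proofs use only the definition.

**Example 1.** Fix an r.e. relation $\prec$ such that, for every $v\in\mathcal O$, the $\prec$-predecessors of $v$ are its $<_{\mathcal O}$-predecessors. Put $v+1$ into $\Gamma(X)$ if $v\notin\mathcal O$ or if $u+1\in X$ for all $u\prec v$. Put $0$ into $\Gamma(X)$ if $X$ contains all positive numbers. This operator is monotone, and it is $\Sigma^1_1$ because $\mathcal O$ is $\Pi^1_1$. The stage of $v+1$ is the ordinal denoted by $v$ if $v\in\mathcal O$, and $0$ otherwise. Thus $\mathrm{st}_\Gamma(0)=\omega_1^{CK}$.

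For a finite or infinite sequence $f$ of numbers, indexed from $0$, let $\mathrm{odd}(f)=\{y:f(y)\text{ is odd}\}$.

**Lemma 2 (Normal Form).** *For every monotone $\Sigma^1_1$ operator $\Gamma$ there are uniformly recursive trees $T_n\subseteq\mathbf N^{<\omega}$ such that $n\in\Gamma(X)$ if and only if $T_n$ has an infinite path $f$ with $\mathrm{odd}(f)\subseteq X$.*

**Proof.** By monotonicity, $n\in\Gamma(X)$ if and only if $n\in\Gamma(Y)$ for some $Y\subseteq X$. By Kleene's normal form, $n\in\Gamma(Y)$ holds if and only if, for some function $h$, all initial segments of the pair $(\chi_Y,h)$ satisfy a recursive condition depending on $n$. Code this pair by $f=2h+\chi_Y$. ∎

## 3. Memory Complexity

The following is Definition 5 of [6], with arbitrary functions in place of computable ones and ordinals in place of notations.

**Definition 3 (Memory Complexity).** Let $\mathcal L$ be a class of languages and $\alpha$ an ordinal. A *state* is a triple $(j,S,a)$ consisting of a hypothesis $j\in\mathbf N$, a memory $S\in Fin(\mathbf N)$ and a counter $a\le\alpha$. Let $M$ be a total function that maps a state and a datum to a state, with an initial state $(j_0,\emptyset,\alpha)$.

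Write $(j_n,S_n,a_n)$ for the state after the first $n$ items of a text $x_1,x_2,\dots$, and call $p_n=\max_{i\le n}\operatorname{card}S_i$ the *peak*. Then $M$ is an *$\alpha$-learner for $\mathcal L$* if the following hold on every text for every $L\in\mathcal L$.

1. $S_{n+1}\subseteq S_n\cup\{x_{n+1}\}$.
2. $a_{n+1}\le a_n$, with strict inequality exactly when $p_{n+1}>p_n$.
3. The hypotheses $j_n$ converge to an index for $L$.

The *memory complexity* $\mathrm{mem}(\mathcal L)$ is the least $\alpha$ for which $\mathcal L$ has an $\alpha$-learner, or $\infty$ if there is none.

If $\mathcal L$ belongs to the criterion $\mathbf{OBem}_a$ of [6], then $\mathrm{mem}(\mathcal L)$ is at most the ordinal denoted by $a$. As in [6], $\mathbf{Bem}_*$ denotes computable learning with a finite but otherwise unrestricted example memory.

The *configuration* of a finite sequence $\sigma$ is the tuple $(j,S,a,p)$ consisting of the state and the peak after reading $\sigma$. The configuration of $\sigma\cdot\tau$ is determined by that of $\sigma$ and by $\tau$. Suppose that $\sigma\cdot\tau$ is in some language of $\mathcal L$ and has configuration $(j',S',a',p')$. The peak rises by at most one in each step, and each rise lowers the counter. Therefore
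$$(a,p)\succeq(a',p').\tag{1}$$

We use the locking sequence argument of [4] in the following form.

**Lemma 4 (Locking Sequence Lemma).** *Let $M$ be an $\alpha$-learner for $\mathcal L$, and let $\mathrm{content}(\sigma)\cup X=L\in\mathcal L$. There is a sequence $\tau$ in $X$ such that $\sigma\cdot\tau\cdot\rho$ has the same hypothesis, counter and peak for all finite $\rho$ in $X$. This hypothesis is an index for $L$.*

**Proof.** Otherwise we can alternately force a change and append the next item of a fixed text for $X$. This extends $\sigma$ to a text for $L$ on which the hypothesis or the counter changes infinitely often, which is impossible. For the last assertion, extend $\sigma\cdot\tau$ by a text for $X$. ∎

We say that such a $\tau$ *locks $M$ on $X$ after $\sigma$*.

To construct learners it is convenient to leave the counter implicit. A *procedure* maintains an example memory, initially empty, and a *control state* from a countable set. It updates both as a function of their current values and the current datum. Each control state determines a conjecture and a *budget* $(\beta,k)$, where $\beta$ is an ordinal and $k\in\mathbf N$.

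**Lemma 5 (Budget Lemma).** *Suppose that a procedure has the following properties on every text for every $L\in\mathcal L$.*

1. *Its memory obeys item 1 of Definition 3.*
2. *Its control state is eventually constant, with a conjecture correct for $L$.*
3. *Its budgets satisfy $(\alpha,0)\succeq(\beta_0,k_0)\succeq(\beta_1,k_1)\succeq\cdots$ and $\operatorname{card}S_n\le k_n$.*

*Then $\mathrm{mem}(\mathcal L)\le\alpha$.*

**Proof.** Pad the control state and the peak into the conjecture. Start the counter at $\alpha$. When the peak rises to $p$ at step $n$, set the counter to $\beta_n+(k_n-p)$.

By induction, $(a_n,p_n)\succeq(\beta_n,k_n)$ for all $n$. At a rise we therefore have $(a_{n-1},p-1)\succeq(\beta_n,k_n)$, which says that $a_{n-1}\ge\beta_n+(k_n-p)+1$. So the counter strictly decreases. It follows that the peak changes finitely often, and the padded hypotheses converge. ∎

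## 4. Families of Prescribed Memory Complexity

We first express stages of inductive definitions as values of a game. We then turn the game into a learning problem with exactly the same value.

In each round of the game, one player names a lower bound and the opponent plays a number at least that large. Certain finite plays are marked. The first player must count down whenever one of them is reached.

**Definition 6 (Count-down Game).** A *marking* is a set $R\subseteq\mathbf N^{<\omega}-\{\varepsilon\}$. For $b:\mathbf N^{<\omega}\to\mathbf N$ let
$$H_b=\{(n_1,\dots,n_d): n_i\ge b(n_1,\dots,n_{i-1})\text{ for all }1\le i\le d\}.$$
A *strategy* is a pair $(b,\ell)$, where $\ell$ maps $H_b$ to the ordinals and $\ell(s\cdot n)\le\ell(s)$ for all $s\cdot n\in H_b$, with strict inequality if $s\cdot n\in R$. The *value* $\mathrm{val}(R)$ is the least $\ell(\varepsilon)$ over all strategies, or $\infty$ if there is no strategy.

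Let $k(s)$ be the number of initial segments of $s$, including $s$, that belong to $R$. The condition on $\ell$ says that $(\ell(s),k(s))\succeq(\ell(s\cdot n),k(s\cdot n))$.

**Proposition 7.** *Let $\Gamma$ be a monotone $\Sigma^1_1$ operator. From $e\in\mathbf N$ one can compute a recursive marking $R$ with $\mathrm{val}(R)=\mathrm{st}_\Gamma(e)$.*

**Proof.** Take the trees $T_n$ of Lemma 2. We omit the subscript $\Gamma$. For a finite set $Q$ let $\mathrm{st}(Q)$ be the least stage of a member, with $\mathrm{st}(\emptyset)=\infty$. Let $E_0,E_1,\dots$ be an effective list of the finite sets, given by canonical indices, in which each occurs infinitely often.

Let $g\in\mathbf N^{<\omega}$. Say that a finite set $E$ *refutes* $(Q,g)$ if $E$ meets $\mathrm{odd}(t)$ whenever $n\in Q$, $t\in T_n$, $|t|=|g|$ and $t\le g$ pointwise. This is decidable.

We define $R$ together with pairs $(Q_s,g_s)$, starting from $(Q_\varepsilon,g_\varepsilon)=(\{e\},\varepsilon)$.

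- If $E_m$ refutes $(Q_s,g_s)$, then $s\cdot m\in R$, and its pair is $(E_m,\varepsilon)$.
- Otherwise $s\cdot m\notin R$, and its pair is $(Q_s,g_s\cdot m)$.

We first prove $\mathrm{val}(R)\le\mathrm{st}(e)$, assuming $\mathrm{st}(e)<\infty$. For each $n$ with $\mathrm{st}(n)<\infty$, fix a path $f_n$ of $T_n$ with $\mathrm{odd}(f_n)\subseteq\Gamma^{<\mathrm{st}(n)}$. If $\mathrm{st}(Q_s)<\infty$, let $n$ be the least member of $Q_s$ of minimal stage, and put
$$b(s)=f_n(|g_s|),\qquad \ell(s)=\mathrm{st}(Q_s).$$
Put $b(s)=0$ otherwise.

By induction along $H_b$, we have $\mathrm{st}(Q_s)<\infty$, and $g_s$ dominates the initial segment of $f_n$ of the same length. At an unmarked step this is preserved by the choice of $b$, and $\ell$ is unchanged. At a marked step $s\cdot m$, the set $E_m$ meets $\mathrm{odd}(f_n)$, so $\mathrm{st}(E_m)<\mathrm{st}(Q_s)$. Hence $(b,\ell)$ is a strategy with $\ell(\varepsilon)=\mathrm{st}(e)$.

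Now suppose, towards a contradiction, that some strategy $(b,\ell)$ has $\ell(\varepsilon)<\mathrm{st}(e)$. Call $s\in H_b$ *bad* if $g_s=\varepsilon$ and $\ell(s)<\mathrm{st}(Q_s)$. The empty sequence is bad. It suffices to show that every bad $s$ has a proper extension that is marked and bad, since this yields an infinite descending sequence of ordinals.

Extend $s$ within $H_b$ by numbers $m_0,m_1,\dots$ with $E_{m_y}=\emptyset$ for all $y$. If one of the resulting sequences is marked, it is bad, because $\mathrm{st}(\emptyset)=\infty$. Suppose that none is marked, and put $\beta=\ell(s)$. For $n\in Q_s$ consider the tree
$$\{t\in T_n:\ t(y)\le m_y\text{ for all }y<|t|,\ \ \mathrm{odd}(t)\subseteq\Gamma^{<\beta}\}.$$
It is finitely branching, and it has no infinite path because $n\notin\Gamma^\beta$. By König's lemma it is finite.

Choose $d$ greater than the lengths of all nodes of these finitely many trees. Then $E=\{0,\dots,d-1\}-\Gamma^{<\beta}$ refutes $(Q_s,(m_0,\dots,m_{d-1}))$. For a sufficiently large $m$ with $E_m=E$, the sequence $s'=s\cdot m_0\cdots m_{d-1}\cdot m$ belongs to $H_b\cap R$. It is bad because $\ell(s')<\beta\le\mathrm{st}(E)$. ∎

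In the learning problem, a move of the opponent comes with two sets of data that the learner may have confused. A finite play thus describes two possible histories. A learner that can tell them apart at any one level needs no further memory. A learner that has confused them at every level can be put to a test.

**Definition 8 (Class $\mathcal L_R$).** Let $R$ be a recursive marking. A *move* is a triple $(n,D^0,D^1)$, where $D^0$ and $D^1$ are distinct subsets of $\{0,\dots,n\}$. A *node* is a finite sequence $v$ of moves, and $\bar v$ is the sequence of their first components. A *test* is a node $v\cdot(n,D^0,D^1)$ in which $D^0$ and $D^1$ each have at most $k(\bar v)$ elements.

Effectively choose pairwise distinct code numbers $y_v$, $z_v$ and $[v,n,i]$, for nodes $v$ and $i\le n$. Put
$$[v,n,D]=\{[v,n,i]:i\in D\},\qquad B_{v,n}=[v,n,\{0,\dots,n\}],\qquad A_v=\{y_v\}\cup\bigcup_nB_{v,n}.$$
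The sets $B_{v,n}$ are called *blocks*. For $r\in\{0,1\}$ let $F^r_\varepsilon=\emptyset$, and for $u=v\cdot(n,D^0,D^1)$ let
$$F^r_u=F^r_v\cup\{y_v\}\cup\bigcup_{m<n}B_{v,m}\cup[v,n,D^r].$$
The class $\mathcal L_R$ consists of the following languages:

- $L_v=F^1_v\cup A_v$, for every node $v$;
- $K^r_u=F^r_u\cup\{z_u\}$, for every test $u$ and $r\in\{0,1\}$.

**Theorem 9 (Realization Theorem).** *For every recursive marking $R$, the class $\mathcal L_R$ is an indexed family, obtained effectively from $R$. It belongs to $\mathbf{Bem}_*$, and*
$$\mathrm{mem}(\mathcal L_R)=\mathrm{val}(R).$$

**Proof.** The first assertion is clear from the definition. A computable learner that stores all data can proceed as follows. Until some $z_u$ appears, it conjectures $L_v$ for the longest $v$ such that $y_v$ has appeared. After $z_u$ appears, it chooses between $K^0_u$ and $K^1_u$ by inspecting the block of the last move of $u$. Thus $\mathcal L_R\in\mathbf{Bem}_*$.

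**1. We prove $\mathrm{mem}(\mathcal L_R)\le\mathrm{val}(R)$.** Let $(b,\ell)$ be a strategy. We describe a procedure whose control state is a finite set $Y$ of *recorded* data, initially empty.

For each language of $\mathcal L_R$, the nodes $w$ such that $A_w$ meets the language are the initial segments of a single node. Let the *current node* be the longest $w$ with $y_w\in Y$, or $\varepsilon$ if there is none. Order the blocks $B_{w,n}$ that meet the language lexicographically by $(|w|,n)$.

Pauses are ignored. With current node $w$, a number $x$ is treated as follows.

- Suppose that $Y$ contains no $z_u$ and that $x\in B_{w,n}$ for some $n\ge b(\bar w)$. Then $x$ is *skipped*, that is, not recorded. If $\bar w\notin H_b$, the memory $S$ is unchanged. If $\bar w\in H_b$, let $B$ be the highest block meeting $S\cup\{x\}$. The new memory consists of the $k(\bar w)$ least elements of $(S\cup\{x\})\cap B$, or all of them if there are fewer.
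- Otherwise $x$ is added to $Y$, and $S$ is unchanged. If $x$ is of the form $z_u$, the elements of $S$ are added to $Y$ as well.

As long as $Y$ contains no $z_u$, the conjecture is $L_w$. Suppose that $z_u\in Y$. Consider the first move $(n,D^0,D^1)$ of $u$ such that $n<b(\bar v)$, where $v$ is the part of $u$ preceding that move. If there is no such move, consider the last move of $u$, with $v$ again the part preceding it. The conjecture is $K^0_u$ if $Y\cap B_{v,n}=[v,n,D^0]$, and $K^1_u$ otherwise.

On a text for $L_v$, the current node is eventually $v$. From then on all but finitely many elements of $L_v$ are skipped. So $Y$ converges and the conjecture is correct.

On a text for $K^r_u$, the set $Y$ converges because the language is finite. Let $v$ and $(n,D^0,D^1)$ be as in the rule for the conjecture. Since $K^r_u\cap B_{v,n}=[v,n,D^r]$, it suffices to show that all of this set is eventually recorded.

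If $n<b(\bar v)$, no element of $B_{v,n}$ is ever skipped. Otherwise the move is the last one of $u$, and $\bar v\in H_b$. In this case $B_{v,n}$ is the highest block meeting $K^r_u$, and it contains at most $k(\bar v)$ elements of $K^r_u$. Such an element can be skipped only after the current node has reached its final value $v$. It then enters the memory and stays there, so it is recorded when $z_u$ arrives.

As budget take $(\ell(s),k(s))$, where $s$ is the longest initial segment of $\bar w$ in $H_b$. The sequence $s$ is only ever extended, so the budgets descend with respect to $\succeq$. The memory never has more than $k(s)$ elements. Lemma 5 gives $\mathrm{mem}(\mathcal L_R)\le\ell(\varepsilon)$.

**2. We prove $\mathrm{val}(R)\le\mathrm{mem}(\mathcal L_R)$.** Let $M$ be an $\alpha$-learner for $\mathcal L_R$. We define $b$ by recursion along $H_b$; its other values are irrelevant. With each $s\in H_b$ we associate a node $v$ with $\bar v=s$, and two sequences $\eta^0,\eta^1$ that have the same configuration and satisfy $\mathrm{content}(\eta^r)=F^r_v$. For $s=\varepsilon$, all three are empty.

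Suppose that $v,\eta^0,\eta^1$ are associated with $s$. Choose $\tau$ that locks $M$ on $A_v$ after $\eta^1$. We may assume that $y_v$ occurs in $\tau$. The sequences $\eta^0\cdot\tau$ and $\eta^1\cdot\tau$ have the same configuration. Let $a_s$ be its counter and $p=p_s$ its peak.

For $D\subseteq\{0,\dots,n\}$, let $\rho_{n,D}$ list first $\bigcup_{m<n}B_{v,m}$ and then $[v,n,D]$, each in increasing order. While $M$ reads $\rho_{n,D}$ after $\eta^1\cdot\tau$, only its memory changes. The memory after the first part has at most $p$ elements and does not depend on $D$. The final memory consists of at most $p$ elements of that set and of $B_{v,n}$. So for fixed $n$, at most $(n+p+2)^p$ configurations arise as $D$ varies.

Choose $b(s)$ so large that, for all $n\ge b(s)$, the sequence $\tau$ contains no element of $B_{v,n}$ and $2^{n+1}>(n+p+2)^p$. For each such $n$, pick distinct $D^0,D^1$ that give the same configuration. With $s\cdot n$ associate the node $u=v\cdot(n,D^0,D^1)$ and the sequences
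$$\eta^r\cdot\tau\cdot\rho_{n,D^r}\qquad(r=0,1).\tag{2}$$
They have the same configuration, and their contents are $F^0_u$ and $F^1_u$. This completes the recursion.

*Claim: $p_s\ge k(s)$ for all $s\in H_b$.*

Suppose that $p=p_s<k(s)$. For large $n\ge b(s)$ we have $\binom{n+1}{k(s)}>(n+p+2)^p$. Hence two distinct sets $D^0,D^1$ of size $k(s)$ give the same configuration. For this pair, $u=v\cdot(n,D^0,D^1)$ is a test. Append $z_u\#\#\cdots$ to the corresponding sequences (2). This gives texts for the distinct languages $K^0_u$ and $K^1_u$ on which $M$ has the same limiting behaviour. The contradiction proves the claim.

Put $\ell(s)=a_s+(p_s-k(s))$. By (1), $\ell(\varepsilon)=a_\varepsilon+p_\varepsilon\le\alpha$. Let $s'=s\cdot n\in H_b$, with associated node $u$. The sequence $\eta^1\cdot\tau$ belonging to $s'$ extends the one belonging to $s$, and it is in $L_u$. So (1) gives $(a_s,p_s)\succeq(a_{s'},p_{s'})$, and
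$$\ell(s')+(k(s')-k(s))=a_{s'}+(p_{s'}-p_s)+(p_s-k(s))\le a_s+(p_s-k(s))=\ell(s).$$
Thus $(b,\ell)$ is a strategy, and $\mathrm{val}(R)\le\alpha$. ∎

## 5. An Inductive Characterization

In this section $\mathcal L=\{L_0,L_1,\dots\}$ is an arbitrary nonempty class of languages. We describe what a learner knows about the past by listing the sets of data it may have seen.

**Definition 10 (Positions and Tell-tales).** A *position* is a finite family $P$ of finite subsets of $\mathbf N$. For finite $Y$ let $P+Y=\{D\cup Y:D\in P\}$. A *candidate* of $P$ is a pair $(D,L)$ with $D\in P$ and $D\subseteq L\in\mathcal L$. A *tell-tale* for this candidate is a finite set $F\subseteq L-D$ such that, for all $D'\in P$ and $L'\in\mathcal L$,
$$D'\cup F\subseteq L'\subseteq D'\cup L\quad\Longrightarrow\quad L'=L.$$
A position is *sound* if each of its candidates has a tell-tale.

Soundness of $\{\emptyset\}$ is the non-effective form of Angluin's condition [2]. If $P$ is sound, then so is $P+Y$. Indeed, if $D\cup Y\subseteq L$ and $F$ is a tell-tale for $(D,L)$ in $P$, then $F-Y$ is a tell-tale for $(D\cup Y,L)$ in $P+Y$.

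**Definition 11 (Policies).** A *$k$-policy* $\pi$ for $L$ is given by a number $m$, a set $T_0\subseteq\{0,\dots,m\}$ and a function $\delta:Fin(\mathbf N)\times\mathbf N\to Fin(\mathbf N)$. On finite sequences of elements of $L$ greater than $m$, put $\pi(\varepsilon)=T_0$ and $\pi(w\cdot x)=\delta(\pi(w),x)$. We require the following for all such sequences.

1. $\pi(w\cdot x)\subseteq\pi(w)\cup\{x\}$.
2. At most $k$ elements of $\pi(w)$ exceed $m$.
3. If $w\ne\varepsilon$, then $\pi(w)$ contains the largest element of $w$.

For a position $P$ and a set $T$ in the range of $\pi$, let
$$P[\pi,T]=\{D\cup\mathrm{content}(w):D\in P,\ \pi(w)=T\}.$$

By item 3, the family $P[\pi,T]$ is finite, so it is again a position.

**Definition 12 (Rank).** Let $Z$ be a set of pairs consisting of a position and a natural number. Put $(P,k)$ into $\Phi(Z)$ if $P$ belongs to a set $V$ of sound positions with the following property. For every $Q\in V$ and every candidate $(D,L)$ of $Q$, there is a finite $G\subseteq L-D$ for which one of the following holds.

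- **(A)** $(Q+Y,k+1)\in Z$ for all finite $Y\supseteq G$.
- **(B)** There is a $k$-policy $\pi$ for $L$ such that $Q[\pi,T]+Y\in V$ for all $T$ in the range of $\pi$ and all finite $Y\supseteq G$.

The operator $\Phi$ is monotone. Coding pairs by numbers, we define $\mathrm{rk}(\mathcal L)=\mathrm{st}_\Phi(\{\emptyset\},0)$.

Informally, after waiting for the data in $G$, the learner either pays for one more memory cell or settles on $L$ with the cells it has.

**Theorem 13 (Characterization Theorem).** *For every nonempty class $\mathcal L$ of languages,*
$$\mathrm{mem}(\mathcal L)\le\mathrm{rk}(\mathcal L)\le\mathrm{mem}(\mathcal L)+1.$$

**Proof.** **1. We prove the second inequality.** Let $M$ be an $\alpha$-learner for $\mathcal L$. Call $(P,k)$ *$\beta$-realized* if either $P$ has no candidate, or there is a configuration $(j,S,a,p)$ such that

- every $D\in P$ is the content of a sequence with this configuration, and
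- $(\beta,k)\succeq(a,p+1)$.

The pair $(\{\emptyset\},0)$ is $(\alpha+1)$-realized. So it suffices to show, by induction on $\beta$, that all $\beta$-realized pairs belong to $\Phi^\beta$.

Fix $\beta$ and $k$, and let $V$ be the set of all $Q$ such that $(Q,k)$ is $\beta$-realized. We verify Definition 12 with $Z=\Phi^{<\beta}$. Let $(D,L)$ be a candidate of some $Q\in V$. Choose sequences $\sigma_{D'}$ with content $D'$, for $D'\in Q$, that share a configuration as above.

We first find a tell-tale. There are finitely many sets $X$ with $L-D\subseteq X\subseteq L$. For each of them choose $\tau_X$ that locks $M$ on $X$ after $\sigma_D$, and put
$$F=\Big(\bigcup_X\mathrm{content}(\tau_X)\Big)-D.$$
Suppose that $D'\cup F\subseteq L'\subseteq D'\cup L$, with $D'\in Q$ and $L'\in\mathcal L$. Put $X'=L'\cap L$ and $X=X'\cup(L-D)$. The sequence $\tau_X$ is in $X'$: its elements outside $D$ belong to $F\subseteq X'$, and its elements in $D$ belong to $X\cap D\subseteq X'$.

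If $t$ is a text for $X'$, then $\sigma_{D'}\cdot\tau_X\cdot t$ is a text for $L'$. Since $\sigma_{D'}$ and $\sigma_D$ have the same configuration, $M$ converges on this text to an index for $L$. Hence $L'=L$, and $F$ is a tell-tale. As the candidate was arbitrary, $Q$ is sound.

Now put $\tau=\tau_{L-D}$ and $G=\mathrm{content}(\tau)$. The sequences $\sigma_{D'}\cdot\tau$ share a configuration $(j',S',a',p')$, and (1) gives $(\beta,k)\succeq(a',p'+1)$. Let $\rho_Y$ be the increasing list of a finite set $Y$. We shall use the following observation.

$(*)$ *Suppose that $(\gamma,l)\succeq(a',p'+1)$. Suppose also that the members of a position $P'$ are the contents of sequences which share a configuration and each of which extends some $\sigma_{D'}\cdot\tau$. Then $(P',l)$ is $\gamma$-realized.*

Indeed, if $P'$ has a candidate, then one of these sequences is in a language of $\mathcal L$, and (1) applies to it.

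*Case $k\le p'$.* Put $\gamma=a'+(p'-k)$. Then $\gamma<\beta$ and $(\gamma,k+1)\succeq(a',p'+1)$. For finite $Y\supseteq G$, apply $(*)$ to the sequences $\sigma_{D'}\cdot\tau\cdot\rho_Y$. It shows that $(Q+Y,k+1)$ is $\gamma$-realized. By the induction hypothesis, (A) holds.

*Case $k=p'+1$.* We simulate $M$ while holding the largest datum back. Let $m=\max(D\cup G\cup\{0\})$ and $T_0=S'$; note that $S'\subseteq D\cup G$. If $T\subseteq\{0,\dots,m\}$ or $x=\max T$, put $\delta(T,x)=T\cup\{x\}$. Otherwise let $e=\max T$, and let $S''$ be the memory that $M$ produces from the state $(j',T-\{e\},a')$ on the datum $\min\{e,x\}$. Put $\delta(T,x)=S''\cup\{\max\{e,x\}\}$.

Let $w$ be a nonempty sequence of elements of $L$ greater than $m$, with largest element $e$. We claim that $e=\max\pi(w)$, and that there is a sequence $\widetilde w$ with content $\mathrm{content}(w)-\{e\}$ such that
$$\sigma_D\cdot\tau\cdot\widetilde w\quad\text{has configuration}\quad(j',\pi(w)-\{e\},a',p').\tag{3}$$
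This follows by induction on $|w|$. For $|w|=1$ take $\widetilde w=\varepsilon$. On a further datum $x$, leave $\widetilde w$ unchanged if $x=e$, and append $\min\{e,x\}$ otherwise. The hypothesis, counter and peak stay fixed because $\widetilde w$ is in $L-D$. All data given to $M$ are smaller than the one held back, so the latter is the maximum of $\pi(w)$.

By (3), $\operatorname{card}\pi(w)\le p'+1=k$. Item 1 of Definition 11 is inherited from $M$. Thus $\pi$ is a $k$-policy for $L$.

Let $T$ be in the range of $\pi$ and let $Y\supseteq G$ be finite. If $T=T_0$, then $Q[\pi,T]=Q$, and we apply $(*)$ to the sequences $\sigma_{D'}\cdot\tau\cdot\rho_Y$. Otherwise we apply it to the sequences
$$\sigma_{D'}\cdot\tau\cdot\widetilde w\cdot(\max T)\cdot\rho_Y\qquad(D'\in Q,\ \pi(w)=T),$$
which share a configuration by (3). In both cases $(Q[\pi,T]+Y,k)$ is $\beta$-realized. So (B) holds.

**2. We prove the first inequality.** Suppose that $\alpha=\mathrm{rk}(\mathcal L)<\infty$. This ordinal is countable, since $\Phi$ acts on a countable set.

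A witness $V$ in Definition 12 serves as a witness for each of its members. Hence, if $(Q,k)\in\Phi^\beta$, then $Q$ is sound, and each candidate $(D,L)$ of $Q$ has a finite set $G\subseteq L-D$ of one of two kinds.

- **(A)** All pairs $(Q+Y,k+1)$ with finite $Y\supseteq G$ belong to $\Phi^{<\beta}$.
- **(B)** For some $k$-policy $\pi$ for $L$, all pairs $(Q[\pi,T]+Y,k)$ with $T$ in the range of $\pi$ and finite $Y\supseteq G$ belong to $\Phi^\beta$.

Fix these choices for all $Q,k,\beta,D,L$. Also fix a tell-tale for every candidate of every sound position.

Following (A) and (B) respects the budget, but it does not by itself ensure convergence, because the learner might keep settling on wrong languages. To prevent this we use *monitors*. A monitor is created for a candidate $(D,L)$ of a sound position, with tell-tale $F$. It records which elements of $F$ arrive after its creation, and whether any number outside $L$ arrives after its creation. It is *ready* if all elements of $F$ have arrived and no number outside $L$ has. A monitor changes only finitely often.

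The procedure keeps a finite list of monitors, which is updated on every datum and from which nothing is deleted. It works in *phases*. A phase has parameters $(Q,k,\beta)$ with $(Q,k)\in\Phi^\beta$, and the first phase has parameters $(\{\emptyset\},0,\alpha)$. Each phase starts in *open* mode, with empty example memory and an empty set $Y$ of recorded data.

*Open mode.* Add the current datum to $Y$, unless it is a pause. If this is the $n$-th open step of the whole run, append a new monitor for each candidate $(D,L_i)$ of the sound position $Q+Y$ with $i\le n$. There are finitely many of these.

If some monitor is ready, let $L$ be the language of the first ready monitor on the list. Check whether $Q$ has a candidate $(D,L)$ whose set $G$ is contained in $Y$. If so, take the one with the least code for $D$, and act according to its kind.

- For (A), start a new phase with parameters $(Q+Y,k+1,\gamma)$, where $\gamma<\beta$ is the stage of $(Q+Y,k+1)$.
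- For (B), become *locked on $L$*, with the chosen policy $\pi=(m,T_0,\delta)$ and with $T=T_0$.

*Locked mode.* Conjecture $L$ and ignore pauses. On a number $x\in L$ with $x>m$, replace $T$ by $\delta(T,x)$. Add any other number $x$ to $Y$. If $x\notin L$, then also start a new phase with parameters $(Q[\pi,T]+Y,k,\beta)$.

In locked mode the example memory holds the elements of $T$ greater than $m$. All other information, including $T\cap\{0,\dots,m\}$, belongs to the control state. The chosen policies are referred to by their parameters $Q,k,\beta,D,L$, so there are countably many control states. The conjecture in open mode is arbitrary. With budget $(\beta,k)$, items 1 and 3 of Lemma 5 hold.

It remains to verify item 2. Fix a text for $L^*\in\mathcal L$. By induction, the set of all data seen so far belongs to $Q$ at the start of a phase, to $Q+Y$ in open mode, and to $Q[\pi,T]+Y$ in locked mode.

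*Claim: a monitor that is ready from some point on has language $L^*$.*

Let the monitor have language $L$ and tell-tale $F$. Let $C$ be the set of data seen up to its creation, and $X$ the set of data arriving afterwards. Then $F\subseteq X\subseteq L$ and $L^*=C\cup X$, so $C\cup F\subseteq L^*\subseteq C\cup L$. The set $C$ belongs to the position for which the monitor was created. Definition 10 gives $L^*=L$, proving the claim.

Suppose that the procedure eventually stays locked on a language $L$. Then the monitor that caused this lock stays ready, so $L=L^*$. No monitors are added, $Y$ gains only numbers at most $m$, and $T\cap\{0,\dots,m\}$ can only shrink. Hence the control state converges, as required.

Suppose instead that there are infinitely many open steps. At some open step a monitor is created for $(C,L^*)$, where $C$ is the set of data seen so far. Its tell-tale is contained in $L^*-C$, so all its elements arrive later. This monitor is therefore ready from some point on.

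Each of the finitely many monitors before it on the list eventually stops changing. So from some point on the first ready monitor is fixed, and by the Claim its language is $L^*$. After that point no lock begins, since a lock on $L^*$ would never end. Moreover, (A) is used only finitely often, since it lowers $\beta$. Thus there is a last phase, and it remains open forever.

Let $C\in Q$ be the set of data seen before this last phase. Then $(C,L^*)$ is a candidate of $Q$, and its set $G\subseteq L^*-C$ is eventually contained in $Y$. The procedure must then act according to (A) or (B), a contradiction.

Lemma 5 now gives $\mathrm{mem}(\mathcal L)\le\alpha$. ∎

## 6. The Spectrum Theorem

We can now answer the question of the introduction.

**Theorem 14 (Spectrum Theorem).** *For every ordinal $\alpha$ the following are equivalent.*

1. *$\alpha<\sigma^1_1$.*
2. *$\alpha$ is the memory complexity of an indexed family in $\mathbf{Bem}_*$.*
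3. *$\alpha$ is the memory complexity of a uniformly r.e. class.*

**Proof.** If $\alpha<\sigma^1_1$, then $\alpha=\mathrm{st}_\Gamma(e)$ for some monotone $\Sigma^1_1$ operator $\Gamma$ and some $e$. Proposition 7 and Theorem 9 give item 2. Clearly item 2 implies item 3.

Let $\mathcal L=\{L_i:i\in\mathbf N\}$ be uniformly r.e. with $\mathrm{mem}(\mathcal L)=\alpha$. Positions are finite objects, and the notions of candidate and soundness are arithmetical. Being a $k$-policy for $L_i$ is arithmetical in $\delta$. So are membership in the range of $\pi$ and the relation $Q'=Q[\pi,T]+Y$.

The only set or function quantifiers in Definition 12 are the existential ones over $V$ and $\delta$. Since $\Sigma^1_1$ relations are closed under number quantification, $\Phi$ is a monotone $\Sigma^1_1$ operator. By Theorem 13, $\mathrm{rk}(\mathcal L)$ is an ordinal stage of $\Phi$, and $\alpha\le\mathrm{rk}(\mathcal L)<\sigma^1_1$. ∎

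Applying the construction to Example 1 gives an explicit family at the first level that Kleene's $\mathcal O$ cannot name.

**Corollary 15.** *There is an indexed family in $\mathbf{Bem}_*$ that has an $\omega_1^{CK}$-learner but no $\alpha$-learner, computable or not, for any constructive $\alpha$.*

The constructions are uniform, so they also classify the corresponding decision problems. Let $\mathcal U_e$ be the class of the languages $\{x:\langle i,x\rangle\in W_e\}$, for $i\in\mathbf N$. A set is *$\Sigma^1_1$-inductive* if it is many-one reducible to the least fixed point of a monotone $\Sigma^1_1$ operator.

**Corollary 16.** *With respect to many-one reducibility:*

1. *$\{e:\mathrm{mem}(\mathcal U_e)<\omega\}$ is $\Sigma^1_1$-complete.*
2. *$\{e:\mathrm{mem}(\mathcal U_e)<\infty\}$ is complete for the $\Sigma^1_1$-inductive sets.*

*Both hardness results are witnessed by indexed families in $\mathbf{Bem}_*$.*

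**Proof.** The operator $\Phi_e$ associated with $\mathcal U_e$ is $\Sigma^1_1$ uniformly in $e$. By Theorem 13, $\mathrm{mem}(\mathcal U_e)$ is finite exactly when $\mathrm{rk}(\mathcal U_e)$ is finite. This means that there are $n$ and sets $Z_0,\dots,Z_n$ with
$$Z_0=\emptyset,\qquad Z_{i+1}\subseteq\Phi_e(Z_i)\ \text{ for } i<n,\qquad(\{\emptyset\},0)\in Z_n,$$
which is a $\Sigma^1_1$ condition. Running all the $\Phi_e$ side by side gives a single monotone $\Sigma^1_1$ operator. By Theorem 13, the set in item 2 reduces to its least fixed point.

Conversely, fix a monotone $\Sigma^1_1$ operator $\Gamma$. Proposition 7 and Theorem 9 compute from $n$ an indexed family in $\mathbf{Bem}_*$ whose memory complexity is $\mathrm{st}_\Gamma(n)$, including when this is $\infty$. This proves hardness in item 2. For item 1, take a constant operator whose value is a $\Sigma^1_1$-complete set. ∎

## 7. Conclusion

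We have determined which ordinals measure the example memory needed for an indexed family. The hierarchy of [6] continues past the constructive ordinals once computability is no longer required of the learner. Indexed families occupy every level below $\sigma^1_1$ and no other ordinal level. Mind change complexity, measured in the same way on indexed families, stays below $\omega_1^{CK}$.

Theorem 13 leaves a gap of one memory extension, which is spent on keeping the largest datum. It would be interesting to have an exact characterization for each positive ordinal bound. Another question is which ordinals remain when the families are further restricted, for example to automatic families.
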